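# Betting on the Order: How Many Observations Separate Two Orders of Stochastic Dominance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If one prospect dominates another at order $\ell$, how quickly could data show that it fails to dominate at a lower order $k$? We answer this question for i.i.d. pairs of nonnegative outcomes and real orders $1<k<\ell\le\infty$, in terms of the distance $\delta=\log\frac{k}{k-1}-\log\frac{\ell}{\ell-1}$. For independent or negatively quadrant dependent pairs, the square root of the optimal growth rate of evidence changes by at most a universal multiple of $\delta$ between the two orders. This is tight up to constants for $\delta\le1$. Arbitrary dependence within a pair gains a logarithmic factor, which we determine, with its exact constant, as $\delta\to0$. For example, as $k\to\infty$ at a fixed level $\alpha$, the most favorable law satisfying order $k+1$ needs $(32+o(1))(k/\log k)^4\log(1/\alpha)$ pairs on average to refute order $k$. We also give an anytime-valid lower confidence bound for the order of dominance. Finally, if a bound on the paired differences replaces the known lower bound on outcomes, then orders up to two remain testable, while at every finite order above two only a violation of mean dominance can be detected.

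## 1 Introduction

*Stochastic dominance (SD)* comes in a hierarchy of orders. Second-order dominance is the unanimous preference of risk-averse decision makers. Third order restricts attention to those who are also prudent, and each further order removes more of them. The hierarchy extends to real orders (Fishburn, 1976, 1980) and ends with the Laplace transform order, which only consults exponential utilities. An analyst who rejects one order will often try the next.

Arnold, Choe, Scarsini and Tsetlin (2026) recently constructed anytime-valid tests for every integer order, assuming that outcomes have a known lower bound. Their tests bet on paired observations and allow any dependence within a pair. They observe that the null hypotheses form an increasing chain, and they treat each member of the chain separately.

We ask how far apart these hypotheses are. Writing $\preceq_k$ for dominance at order $k$, consider

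$$
\mathcal H_0: Y\preceq_k X\qquad\text{vs.}\qquad \mathcal H_1: Y\npreceq_k X\ \text{ and }\ Y\preceq_\ell X. \tag{1}
$$

Some alternatives in (1) are arbitrarily hard to detect, so we study the *easiest* one. Its sample size is a lower bound for every pair of prospects in $\mathcal H_1$ and every test.

For nonnegative outcomes, the answer is obtained by placing order $k$ at the point

$$
\theta_k=\log\frac{k}{k-1},\qquad\theta_\infty=0,\qquad\text{and setting}\quad\delta=\theta_k-\theta_\ell .
$$

On this scale, all orders from two to infinity fit in an interval of length $\log2$, and consecutive integers are about $k^{-2}$ apart. Our findings are as follows.

(a) **Independent prospects.** For $\alpha\le1/2$, the easiest instance of (1) takes $\max(1,\delta^{-2})\log(1/\alpha)$ pairs on average, up to universal constants.

(b) **Dependent prospects.** Dependence within a pair helps, but only by a factor polylogarithmic in $1/\delta$. One formula gives the exact asymptotics as $\delta\to0$, uniformly over the hierarchy.

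(c) **Laws that violate both orders.** Both results follow from bounds on how much the optimal growth rate of evidence can drop when the order is raised. These bounds do not require dominance at order $\ell$.

(d) **No lower bound.** If only $|X-Y|$ is known to be bounded, all finite orders above two are statistically equivalent to mean dominance.

*Outline.* Section 2 contains background and related work. Section 3 states the main results, and Section 4 applies them to monitoring the order. Section 5 removes the lower bound, and Section 6 concludes. Longer proofs are in the Appendix.

## 2 Background and related work

### 2.1 Notation and preliminaries on sequential tests

We observe i.i.d. pairs $(X_t,Y_t)$, distributed as $(X,Y)$. Except in Section 5, outcomes have a known lower bound, which we shift to zero. Thus $P$ and $Q$ denote laws on $[0,\infty)^2$.

A law is *negatively quadrant dependent (NQD)* if $\operatorname{Cov}(u(X),v(Y))\le0$ for all bounded nondecreasing $u,v$ (Lehmann, 1966). Independent and antimonotone pairs are NQD. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ lies between positive universal constants.

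A *level-$\alpha$ sequential test* of $\mathcal H$ is a stopping time $\tau$ with $P(\tau<\infty)\le\alpha$ for all $P\in\mathcal H$. We use two classical facts due to Wald. First, every such test satisfies, for every $Q$,

$$
\mathbb E_Q\tau\ \ge\ \frac{\log(1/\alpha)}{\inf_{P\in\mathcal H}\mathrm{KL}(Q\|P)}; \tag{2}
$$

see Agrawal, Ram and Ramdas (2026, Theorem 3.1) for a stronger version. Second, a random walk with bounded increments, of mean $\mu>0$ and at most $u$, reaches a height $x>0$ in expected time at most

$$
(x+u)/\mu. \tag{3}
$$

### 2.2 Preliminaries on higher-order dominance and bets

For $z>0$, the *generators* of order $k\in(1,\infty)$ and of infinite order are

$$
f_z^{[k]}(x)=(1-x/z)_+^{k-1},\qquad f_z^{[\infty]}(x)=e^{-x/z}.
$$

The null hypothesis $Y\preceq_kX$ is

$$
\mathcal H^{[k]}=\{P:\ \mathbb E_Pf_z^{[k]}(X)\le\mathbb E_Pf_z^{[k]}(Y)\text{ for all }z>0\}.
$$

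A *$k$-mixture* is a function $F=\int f_z^{[k]}\,\psi(dz)$, where $\psi$ is a finite measure. Its total mass is $F(0)$. If $F(0)\le1$, we call $D=F(X)-F(Y)$ a *$k$-bet*. The variables $1+D$ are the mixture e-variables of Arnold et al. (2026). By Ville's inequality, stopping when their running product reaches $1/\alpha$ is a level-$\alpha$ test of $\mathcal H^{[k]}$.

For $k<\ell<\infty$, as functions of $x$,

$$
(z-x)_+^{\ell-1}\propto\int_{-\infty}^z(z-t)^{\ell-k-1}(t-x)_+^{k-1}\,dt,\qquad e^{-x/z}\propto\int e^{-t/z}(t-x)_+^{k-1}\,dt. \tag{4}
$$

Hence, for $k<\ell\le\infty$, every $\ell$-bet is a $k$-bet and $\mathcal H^{[k]}\subseteq\mathcal H^{[\ell]}$.

### 2.3 Related work

Tests at a given order are well developed. See Barrett and Donald (2003), Linton, Maasoumi and Whang (2005), and the moment-based tests of Bu and Cai (2026), which also cover infinite order. The closest work is Arnold et al. (2026, Appendix B), who prove validity and, under a condition on the mixtures, power one at each fixed order.

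Relations between orders have mostly been studied qualitatively. Williamson (1956) describes the underlying classes of multiply monotone functions. Davidson and Duclos (2000) give a condition under which dominance on a bounded range holds at some sufficiently high order. Wang and Wu (2025) show that definitions using a bounded reference interval can differ from the unrestricted one used here. We know of no earlier bound on the information that separates two orders.

The link between log-optimal betting and relative entropy is known in great generality (Grünwald, de Heide and Koolen, 2024; Larsson, Ramdas and Ruf, 2025; Ram and Ramdas, 2026). Proposition 1 below is an instance, in the style of the dual formula of Honda and Takemura (2010). Our main contributions are Theorems 1 and 2.

## 3 The evidence between two orders

### 3.1 The optimal growth rate at a fixed order

Define

$$
G_k(Q)=\sup\{\mathbb E_Q\log(1+D):D\text{ is a }k\text{-bet}\}\in[0,\log2].
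$$

This is nonincreasing in $k$ and vanishes exactly on $\mathcal H^{[k]}$.

The supremum is unchanged if we only use *simple* bets, meaning finite mixtures with rational thresholds and rational weights of total less than one. Indeed, by concavity $(1-\zeta)D$ keeps at least a fraction $1-\zeta$ of the growth rate of $D$. After this shrinkage, dominated convergence applies to discretizations of $\psi$.

**Proposition 1.** *For $1<k<\infty$ and every $Q$, we have $G_k(Q)=\inf_{P\in\mathcal H^{[k]}}\mathrm{KL}(Q\|P)$.*

Upper bounds on $G_k$ therefore constrain all tests, whether or not they are based on betting.

### 3.2 Independent and negatively dependent pairs

**Theorem 1.** *There are universal constants $c,C>0$ such that the following hold for all $1<k<\ell\le\infty$.*

*(a) For every NQD law $Q$,*
$$
0\le\sqrt{G_k(Q)}-\sqrt{G_\ell(Q)}\le C\delta .
$$

*(b) Some product law $Q\in\mathcal H^{[\ell]}$ satisfies $\sqrt{G_k(Q)}\ge c\min(\delta,1)$.*

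Thus, for NQD laws, $\sqrt{G_k(Q)}$ is a Lipschitz function of $\theta_k$. No moment or smoothness condition is needed.

*Remark 1.* Bets on exponential utilities are valid for all orders at once. By Theorem 1(a) with $\ell=\infty$, under any NQD law their optimal growth rate is at least $(\sqrt{G_k(Q)}-C/(k-1))_+^2$ for every $k$.

### 3.3 Arbitrary dependence within pairs

The Lipschitz property fails for general couplings. For $\lambda>0$, let

$$
\sigma(\lambda)=\frac{\lambda}{e^\lambda-1}-1-\log\frac{\lambda}{e^\lambda-1}.
$$

This is the logarithm of Specht's (1960) ratio at $e^\lambda$. It satisfies $\sigma(\lambda)\sim\lambda^2/8$ as $\lambda\to0$ and $\sigma(\lambda)\sim\lambda$ as $\lambda\to\infty$. For $\delta<1$, put

$$
\varepsilon=\frac{k(k-1)\,\delta}{2}\ \sigma\!\left(\frac{\log(1/\delta)}{k-1}\right).
$$

**Theorem 2.** *As $\delta\to0$, uniformly over $1<k<\ell\le\infty$,*

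$$
\sup_Q\Big(\sqrt{G_k(Q)}-\sqrt{G_\ell(Q)}\Big)^2\ \sim\ \sup_{Q\in\mathcal H^{[\ell]}}G_k(Q)\ \sim\ \frac{\varepsilon^2}{2}.
$$

*The rate is attained asymptotically by comonotone laws in $\mathcal H^{[\ell]}$ with at most three atoms, using a bet on one generator whose payoff on each atom tends to zero.*

*Remark 2 (Raising the order as a commission).* The upper bound has a betting interpretation. Up to a negligible error, every $k$-bet can be replicated by an $\ell$-bet if the bettor gives up a fraction of about $2\varepsilon$ of each gain. Such a commission lowers the square root of the growth rate by at most about $\varepsilon/\sqrt2$.

*Remark 3 (Why pairing helps).* Nearby orders differ slightly in how fast marginal utility can decay. When $Y$ is close to $X$, the pair can probe marginal utility at a chosen location with little noise. One law can therefore compare locations where the generator differs by a factor of almost $1/\delta$. Under independence, the noise from the large values of the generator hides the small values.

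### 3.4 Sample sizes

Let $N_\alpha(k,\ell)$ be the infimum of $\mathbb E_Q\tau$ over all $Q\in\mathcal H^{[\ell]}$ and all level-$\alpha$ sequential tests of $\mathcal H^{[k]}$. The test may be designed for $Q$. Define $N_\alpha^{\mathrm{ind}}(k,\ell)$ in the same way, with both the null and the alternative restricted to product laws.

**Corollary 1.** *For $\alpha\le1/2$ and all $1<k<\ell\le\infty$,*
$$
N_\alpha^{\mathrm{ind}}(k,\ell)\asymp\max(1,\delta^{-2})\log(1/\alpha).
$$
*For each fixed $\alpha\in(0,1)$, as $\delta\to0$,*
$$
N_\alpha(k,\ell)\sim2\varepsilon^{-2}\log(1/\alpha).
$$

*Proof.* For $N_\alpha$, the lower bound follows from (2), Proposition 1 and Theorem 2. For the upper bound, repeat the bet of Theorem 2 and use (3) with $u\to0$.

If $Q$ is a product law and $P\in\mathcal H^{[k]}$, then $P_X\otimes P_Y\in\mathcal H^{[k]}$. Data processing gives $\mathrm{KL}(Q\|P_X\otimes P_Y)\le2\,\mathrm{KL}(Q\|P)$. The lower bound on $N_\alpha^{\mathrm{ind}}$ now follows from Theorem 1(a) and $G_k\le\log 2$. The upper bound follows from Theorem 1(b) and (3) with $u=\log2$. ∎

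The table records three special cases.

| Comparison | $N^{\mathrm{ind}}_\alpha/\log(1/\alpha)$ | $N_\alpha/\log(1/\alpha)$ |
|---|---|---|
| $\ell=k+1$, $k\to\infty$ | $\asymp k^4$ | $\sim32\,k^4/\log^4k$ |
| $\ell=\infty$, $k\to\infty$ | $\asymp k^2$ | $\sim512\,k^2/\log^4k$ |
| $\ell=k+h$, $k$ fixed, $h\downarrow0$ | $\asymp k^2(k-1)^2/h^2$ | $\sim8(k-1)^2/(h\log h)^2$ |

## 4 Monitoring the order of dominance

Let $\kappa(Q)=\inf\{k\in(1,\infty):Q\in\mathcal H^{[k]}\}$, with $\inf\emptyset=\infty$. The method of mixtures (Robbins, 1970) gives an anytime-valid lower bound for $\kappa(Q)$.

Enumerate the simple bets of all rational orders as $D_1,D_2,\dots$, with orders $k_1,k_2,\dots$. Define

$$
E_t^{[k]}=\sum_{i:\,k_i\ge k}2^{-i}\prod_{s\le t}\big(1+D_i(X_s,Y_s)\big),\qquad
\hat\kappa_t=\sup\Big\{k>1:\max_{s\le t}E_s^{[k]}\ge1/\alpha\Big\},
$$

with $\sup\emptyset=1$.

**Proposition 2.** *For every $Q$, we have $Q(\exists t:\hat\kappa_t>\kappa(Q))\le\alpha$. For $1<k<\kappa(Q)$, the time $\tau_k=\inf\{t:\hat\kappa_t>k\}$ satisfies*
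$$
\mathbb E_Q\tau_k\sim\log(1/\alpha)/G_k(Q)\qquad(\alpha\to0).
$$
*No anytime-valid lower confidence bound has a smaller leading constant.*

*Proof.* For $k>\kappa(Q)$, the process $E^{[k]}$ is a nonnegative supermartingale starting at no more than one. Since $E_t^{[k]}$ is nonincreasing in $k$, Ville's inequality gives $Q(\exists t:\hat\kappa_t>k)\le\alpha$. Let $k\downarrow\kappa(Q)$.

For any valid bound, the first time it exceeds $k$ is a level-$\alpha$ test of $\mathcal H^{[k]}$. Thus (2) and Proposition 1 give the lower bound on its expectation.

By Theorem 2, $G_k(Q)$ is continuous in $k$. So some $D_i$ with $k_i>k$ has growth rate arbitrarily close to $G_k(Q)$. Apply (3) to this bet with $x=\log(2^i/\alpha)$. ∎

Our theorems also limit how high any such bound can climb. By Proposition 1 and Pinsker's inequality, every lower confidence bound of level $1-\alpha$ based on $n$ pairs satisfies

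$$
Q(\hat\kappa_n>k)\le\alpha+\sqrt{nG_k(Q)/2}.
$$

Suppose that infinite-order dominance holds. Then an order $k\gg\sqrt n\log^2n$ is refuted with probability at most $\alpha+o(1)$, even if it is false. Under NQD, the same holds for $k\gg\sqrt n$.

## 5 Without a lower bound: a collapse above second order

With paired data, one might hope to replace the lower bound on outcomes by a bound on their difference. Let $\mathcal M$ consist of the compactly supported laws on $\mathbb R^2$ with $|X-Y|\le1$. The support is unknown. Here $Y\preceq_kX$ means that $\mathbb E(z-X)_+^{k-1}\le\mathbb E(z-Y)_+^{k-1}$ for all real $z$.

**Proposition 3.** *Consider level-$\alpha$ sequential tests of $\{P\in\mathcal M:Y\preceq_kX\}$.*

*(a) If $1<k\le2$, some test has power one against every other law in $\mathcal M$.*

*(b) If $2<k<\infty$, every test satisfies $Q(\tau<\infty)\le\alpha$ for all $Q\in\mathcal M$ with $\mathbb E_QY\le\mathbb E_QX$. Some test has power one against all remaining laws in $\mathcal M$.*

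*Proof.* (a) The payoffs $(z-X)_+^{k-1}-(z-Y)_+^{k-1}$ lie in $[-1,1]$, and their means are continuous in $z$. Mix the wealth processes over rational $z$ and rational stakes in $(0,1)$. Under any violation, one component grows exponentially.

(b) Letting $z\to\infty$ shows that dominance implies $\mathbb EY\le\mathbb EX$. Betting on $Y-X$ as in (a) proves the last assertion.

For the first assertion, we use a contamination argument in the manner of Bahadur and Savage (1956). Let $Q$ be supported in $[-B,B]^2$, and put $r=\min(k-1,2)>1$. The function $\Delta(x)=Q(X\le x)-Q(Y\le x)$ satisfies $\int\Delta\le0$ and $\int|\Delta|\le1$. Therefore

$$
\begin{aligned}
\mathbb E_Q\big[(z-X)_+^r-(z-Y)_+^r\big]&=r\int(z-x)_+^{r-1}\Delta(x)\,dx\\
&\le r\int\big[(z-x)_+^{r-1}-(z-B)_+^{r-1}\big]\Delta(x)\,dx\ \le\ r(2B)^{r-1}.
\end{aligned}
$$

The left side is zero for $z\le-B$. At the point $(X,Y)=(-M,-M-1)$, with $M>B$, the same payoff is always nonpositive and is at most $-r(M-B)^{r-1}$ for $z\ge-B$.

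Mix this point into $Q$ with any weight $\eta\in(0,1)$. For large $M$, the resulting law in $\mathcal M$ satisfies dominance at order $r+1$, and hence at order $k$ by (4). Thus $Q(\tau\le n)\le\alpha+n\eta$. Let $\eta\to0$ and then $n\to\infty$. ∎

## 6 Discussion

The orders of dominance become statistically crowded. At a fixed level, $n$ pairs can separate consecutive integer orders only up to about $n^{1/4}$ under independence, and up to about $n^{1/4}\log n$ under the best coupling.

Our results concern refuting dominance from i.i.d. pairs. They do not address affirming it. We have not optimized the constants in Theorem 1, and Theorem 2 is asymptotic. In particular, the exact maximal growth rate against second order under third-order dominance remains open. So does the corresponding question for other interpolations between orders, such as that of Müller, Scarsini, Tsetlin and Winkler (2017).

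## Appendix A: Omitted proofs

Throughout, $c$ and $C$ are positive universal constants that may change between lines.

### A.1 Proof of Proposition 1

For a $k$-bet $D$ and $P\in\mathcal H^{[k]}$, the variational inequality for relative entropy gives

$$
\mathbb E_Q\log(1+D)\le\mathrm{KL}(Q\|P)+\log\mathbb E_P(1+D)\le\mathrm{KL}(Q\|P).
$$

For the converse, fix $\zeta\in(0,1)$. Let $\mathcal D$ be the convex set of $k$-bets multiplied by $1-\zeta$. Choose $D^*\in\mathcal D$ whose growth rate is within $\zeta^4/8$ of the supremum over $\mathcal D$.

Along the segment from $D^*$ to any $D\in\mathcal D$, the growth rate has second derivative at least $-4/\zeta^2$. Taking a step of size $\zeta^3/4$ shows that

$$
\mathbb E_Q\frac{D-D^*}{1+D^*}\le\zeta .
$$

Let $dR=dQ/(1+D^*)$, with total mass $m$, so that $\int D^*dR=1-m$. Put $w=(1-m+\zeta)/(1-\zeta)$. The choice $D=0$ gives $w\ge0$. Taking single generators gives, for every $z$,

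$$
\int\big(f_z^{[k]}(x)-f_z^{[k]}(y)\big)\,dR\ \le\ \varphi(z):=\min\Big\{w,\int\big(1-f_z^{[k]}(y)\big)\,dR\Big\}.
$$

The function $\varphi$ is continuous, nonincreasing and tends to zero. Let $\mu$ be the measure on $(0,\infty)$ with $\mu((z,\infty))=\varphi(z)$, and add to $R$ its image under $x\mapsto(x,0)$. The added measure has mass at most $w$. It contributes at most $-\varphi(z)$ to the left side above, since $f_z^{[k]}(x)=0$ for $x>z$.

Normalizing the sum gives $P\in\mathcal H^{[k]}$ with $P\ge R/(m+w)$. Since $m+w\le(1+\zeta)/(1-\zeta)$,

$$
\mathrm{KL}(Q\|P)\le G_k(Q)+\log\frac{1+\zeta}{1-\zeta}.
$$

Let $\zeta\to0$. ∎

### A.2 Two preliminary lemmas

The first lemma is the standard optimality condition for Kelly betting.

**Lemma 1.** *For a random variable $Z\in[-1,1]$, the map $\lambda\mapsto\mathbb E\log(1+\lambda Z)$ has a maximizer $\lambda^*$ on $[0,1]$, and $W=\lambda^*Z$ satisfies $\mathbb E[1/(1+W)]\le1$.*

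*Proof.* The map is upper semicontinuous by Fatou's lemma. Comparing $W$ with $(1-\zeta)W$ gives $\mathbb E\log(1-\zeta+\zeta/(1+W))\le0$. Divide by $\zeta$ and use monotone convergence as $\zeta\downarrow0$. ∎

From now on, write

$$
p=k-1,\qquad q=\ell-1,\qquad L=\log(1/\delta),\qquad\chi(s)=e^s-1-s.
$$

The definition of $\delta$ is equivalent to

$$
1-p/q=k(1-e^{-\delta}). \tag{5}
$$

Let $s_\lambda=\log((e^\lambda-1)/\lambda)\in(0,\lambda)$. Then $s_\lambda\sim\lambda/2$ as $\lambda\to0$, and

$$
\chi(-s_\lambda)=\chi(\lambda-s_\lambda)=\sigma(\lambda),\qquad 0\le\chi\le\sigma(\lambda)\ \text{ on }[-s_\lambda,\lambda-s_\lambda]. \tag{6}
$$

Put $\varepsilon_T=\frac12kp\delta\,\sigma(T/p)$, so that $\varepsilon=\varepsilon_L$. Since $\sigma(\lambda)\asymp\min(\lambda,\lambda^2)$,

$$
c\,\delta T\le\varepsilon_T\le C\delta T^2\qquad(T\ge1). \tag{7}
$$

Every $k$-generator is a rescaling of $f(x)=(1-x)_+^p$. For $x\in[0,1)$, call $y=-\log f(x)$ the *depth* of $x$. Given a *center* $y_0\in[0,L]$, we approximate $f$ by a positive multiple $g$ of an $\ell$-generator, and write $\rho=g'/f'$.

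**Lemma 2.** *The following hold as $\delta\to0$, uniformly in $k$, $\ell$, $y_0\in[0,L]$ and $y\in[0,2L]$.*

*(a) If $p\le L$, then $\gamma:=q/p-1\sim k\delta$, and $g=e^{\gamma y_0}f^{1+\gamma}/(1+\gamma)$ satisfies*
$$
\log\rho=-\gamma(y-y_0),\qquad g/f=\rho/(1+\gamma).
$$

*(b) If $p\ge8$, let $g$ match the first two derivatives of $f$ at depth $y_0$. Then*
$$
\log\rho=(1+o(1))\,A\,\chi\Big(\frac{y-y_0}{p}\Big),\qquad\frac gf=(1+o(1))\frac{1-1/q}{1-1/p},
$$
*where $0<A\le kp\delta$, and $A\sim kp\delta$ if $p\to\infty$.*

*In both cases $\rho\to1$, and $f+g\le3\delta^2$ at depth $2L$. Using (a) for $p<8$ and (b) otherwise,*
$$
|\rho-1|\le C\delta\,e^{|y-y_0|/2}. \tag{8}
$$

*Proof.* In (a), $k\delta L\to0$. So (5) gives $q<\infty$, $\gamma\sim k\delta$ and $\gamma L\to0$. The formulas follow by differentiation.

In (b), let $b=(q-p)/(q-1)$, with $b=1$ if $q=\infty$. Set $A=(p-1)b$ and $s=(y-y_0)/p$. By (5),

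$$
A=\frac{1-1/p}{1-1/q}\,kp\,(1-e^{-\delta}),\qquad b\le2p\delta .
$$

Let $x_0$ be the point at depth $y_0$. For finite $q$, the threshold $z$ of $g$ satisfies $z-x_0=(1-x_0)/(1-b)$, so

$$
\rho=\big(b+(1-b)e^{-s}\big)^{q-1}e^{(p-1)s}.
$$

For $q=\infty$, we have $z=(1-x_0)/(p-1)$ and $\rho=\exp\{(p-1)(s+e^{-s}-1)\}$. In either case,

$$
\frac{d\log\rho}{ds}=\frac{A(e^s-1)}{1+b(e^s-1)},\qquad\frac gf=\rho\,\frac{1-1/q}{1-1/p}\,\big(1+b(e^s-1)\big).
$$

Since $|s|\le2L/p$ and $p\ge8$, we have $b|e^s-1|\le4L\delta^{3/4}\to0$. Integrating from $s=0$ gives the formula for $\log\rho$. Moreover, $\chi(s)\le s^2e^{|s|}/2$ gives

$$
A\chi(s)\le\delta(y-y_0)^2e^{|y-y_0|/8}\le4L^2\delta^{3/4}\to0.
$$

These estimates give $\rho\to1$, the formula for $g/f$, and (8). Finally, $g\le2f=2\delta^2$ at depth $2L$. ∎

### A.3 Proof of Theorem 1(a)

The bound (8) is small only near the center, whereas a mixture can involve many scales. The next lemma chooses a separate center for each generator.

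**Lemma 3.** *Let $\delta$ be below a universal constant. Let $F$ be a finite $k$-mixture with $F(0)\le1$, and let $x_*\ge0$ and $r\in[\delta,1]$. There is an $\ell$-mixture $\tilde F$ such that $H=\tilde F-F$ satisfies*

$$
|H(x)-H(x_*)|\le C\delta\Big(r+\frac{(F(x)-F(x_*))^2}{r}\Big)\qquad\text{for all }x\ge0.
$$

*Proof.* Write $F=\sum_{i=1}^na_if_i$, with $a_i>0$ and thresholds in increasing order. For $j\le i$, we have $f_j\le f_i$, and $f_j/f_i$ is nonincreasing where $f_i>0$. Define

$$
S_i(x)=\sum_{j\le i}a_j|f_j(x)-f_j(x_*)|,\qquad S_0=0.
$$

Then $S_n(x)=|F(x)-F(x_*)|$, and $S_i/f_i$ is nonincreasing on $[0,x_*]\cap\{f_i>0\}$.

Let $\hat x_i$ be the smallest $x\in[0,x_*]$ with $S_i(x)\le r$, and put $\hat w_i=f_i(\hat x_i)$. If $\hat x_i=0$, then $\hat w_i=1$. Otherwise $\hat w_i\ge S_i(\hat x_i)=r\ge\delta$. So $-\log\hat w_i$ is a permissible center. Let $g_i$ be the approximant of $f_i$ with this center that satisfies (8), and set $\tilde F=\sum a_ig_i$.

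Fix $x$. For indices with $f_i(x)\ne f_i(x_*)$, put

$$
w_i=f_i(\min(x,x_*)),\qquad\Lambda_i=\max(w_i/\hat w_i,\ \hat w_i/w_i).
$$

**Claim:** $\Lambda_i\le2\max(S_i(x)/r,\ r/S_i(x))$.

If $x<\hat x_i$, monotonicity of $S_i/f_i$ gives $1\le w_i/\hat w_i\le S_i(x)/r$. If $\hat x_i\le x\le x_*$, it gives $1\le\hat w_i/w_i\le r/S_i(x)$. If $x>x_*$, then $f_j(\hat x_i)\ge f_j(x_*)\hat w_i/w_i$ for $j\le i$, so

$$
r\ge S_i(\hat x_i)\ge\Big(\frac{\hat w_i}{w_i}-1\Big)\sum_{j\le i}a_jf_j(x_*)\ge\Big(\frac{\hat w_i}{w_i}-1\Big)S_i(x).
$$

Thus $1\le\hat w_i/w_i\le1+r/S_i(x)$, which proves the claim.

Now integrate (8) between $x$ and $x_*$, using $u=f_i$ as the variable. Its right side is at most $C\delta(\sqrt{u/\hat w_i}+\sqrt{\hat w_i/u})$, and $\int_{w'}^wu^{-1/2}du\le2(w-w')/\sqrt w$. The region beyond depth $2L$, including the region where $f_i=0$, contributes at most $3\delta^2$. Hence

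$$
|(g_i-f_i)(x)-(g_i-f_i)(x_*)|\le C\delta\,|f_i(x)-f_i(x_*)|\sqrt{\Lambda_i}+3\delta^2,
$$

where the first term is absent if $f_i(x)=f_i(x_*)$.

Multiply by $a_i$ and sum. With all $S_i$ evaluated at $x$ and zero increments omitted, the claim reduces the main term to a multiple of $\delta$ times

$$
\sum_i(S_i-S_{i-1})\Big(\sqrt{S_i/r}+\sqrt{r/S_i}\Big)\le\frac{S_n^{3/2}}{\sqrt r}+2\sqrt{rS_n}\le3\Big(r+\frac{S_n^2}{r}\Big).
$$

Since $\delta^2\le\delta r$, the lemma follows. ∎

We now prove the theorem. It suffices to treat small $\delta$, because we can subdivide $[\theta_\ell,\theta_k]$ and add the resulting inequalities.

Take a simple $k$-bet and replace it by its optimal multiple from Lemma 1. Call the result $D=F(X)-F(Y)$, and let $r^2=\mathbb E_Q\log(1+D)$. We must show that $r\le\sqrt{G_\ell(Q)}+C\delta$, so we may assume $r\ge\delta$.

Let $V=1/(1+D)\ge1/2$. Since $\mathbb EV\le1$,

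$$
r^2\ge\mathbb E[V-1-\log V]\ge\mathbb E(\sqrt V-1)^2\ge\tfrac16\mathbb E[VD^2].
$$

Consequently,

$$
\mathbb ED^2\le12r^2,\qquad\mathbb E[V\mathbf 1(D<-1/2)]\le24r^2. \tag{9}
$$

Choose $x_*$ with $F(x_*)=\mathbb EF(X)$. Our only use of NQD is the inequality

$$
\mathbb E(F(X)-F(x_*))^2+\mathbb E(F(Y)-F(x_*))^2=\mathbb ED^2+2\operatorname{Cov}(F(X),F(Y))\le12r^2.
$$

Apply Lemma 3 and put $\tilde D=\tilde F(X)-\tilde F(Y)$. Then $\mathbb E|\tilde D-D|\le C\delta r$, and the oscillation of $H$ is at most $\eta:=C\delta/r$. Since $H$ vanishes at infinity, $\tilde F(0)\le1+\eta$. Thus $\tilde D/(1+\eta)$ is an $\ell$-bet.

We also have $1+\eta+\tilde D\ge1+D$. Concavity of the logarithm therefore gives

$$
\log\Big(1+\frac{\tilde D}{1+\eta}\Big)\ge\log\Big(1+\frac{D}{1+\eta}\Big)-V|\tilde D-D|\ge\frac{\log(1+D)}{1+\eta}-V|\tilde D-D|.
$$

Take expectations and split according to whether $D\ge-1/2$. By (9),

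$$
G_\ell(Q)\ge(1-\eta)r^2-2\mathbb E|\tilde D-D|-24\eta r^2\ge r^2-C\delta r.
$$

This implies $r-\sqrt{G_\ell(Q)}\le C\delta$. ∎

### A.4 Proof of the upper bound in Theorem 2

**Lemma 4 (Cost of a commission).** *For a random variable $D\in[-1,1]$ and $t\ge0$, let*
$$
K(t)=\max_{0\le\lambda\le1}\mathbb E\log\big(1+\lambda(e^{-t}D_+-D_-)\big).
$$
*Then $\sqrt{K(0)}\le\sqrt{K(t)}+t/\sqrt8$.*

*Proof.* Let $W$ be the optimal payoff at $t$, and let $Q$ be the underlying law. By Lemma 1, $dR=dQ/(1+W)$ is a subprobability measure, and $\mathrm{KL}(Q\|R)=K(t)$. Put its missing mass at an extra point. Pinsker's inequality gives

$$
\mathbb E\frac{W_+}{1+W}=Q(W>0)-R(W>0)\le\sqrt{K(t)/2}.
$$

For $w,u\ge0$, we have $\log(1+w)-\log(1+e^{-u}w)\le uw/(1+w)$. Keeping the same stake at $t+u$ therefore yields

$$
0\le K(t)-K(t+u)\le u\sqrt{K(t)/2}.
$$

So $K$ is Lipschitz and $-K'\le\sqrt{K/2}$ almost everywhere. Integrate $-(\sqrt{K+\zeta})'\le1/\sqrt8$ and let $\zeta\downarrow0$. ∎

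Consider any sequence of pairs $(k,\ell)$ with $\delta\to0$. Passing to subsequences, we may assume that $L/p$ either tends to infinity or stays bounded.

**Claim:** There is a multiple $g$ of an $\ell$-generator such that $|\rho-1|\le(1+o(1))\varepsilon$ on depths $[0,L]$ and $|\rho-1|=O(\varepsilon)$ on $[L,2L]$.

If $L/p\to\infty$, then $\varepsilon\sim k\delta L/2$. Use Lemma 2(a) with $y_0=L/2$.

If $L/p$ is bounded, then $p\to\infty$. Use Lemma 2(b) with $y_0=p\,s_{L/p}$. By (6), $0\le\rho-1\le(2+o(1))\varepsilon$ on $[0,L]$. On $[L,2L]$, we have $\rho-1=O(AL^2/p^2)=O(\varepsilon)$. Multiplying $g$ by $1-\varepsilon$ proves the claim.

The function $f$ drops by at most $\delta$ over depths $[L,2L]$, and $f+g\le3\delta^2$ afterwards. So there are $\varepsilon'\sim\varepsilon$ and $\eta=O(\varepsilon\delta+\delta^2)$ such that, for all $x,x'\ge0$,

$$
|(g-f)(x)-(g-f)(x')|\le\varepsilon'|f(x)-f(x')|+\eta. \tag{10}
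$$

By (7), $\eta=o(\varepsilon^2)$.

Let $D$ be the $k$-bet given by $F=\int f(\cdot/z)\,\psi(dz)$. Set $\tilde F=\int g(\cdot/z)\,\psi(dz)$ and $\tilde D=\tilde F(X)-\tilde F(Y)$. All generators are nonincreasing, so their increments between two given points have the same sign. Integrating (10) therefore gives

$$
|\tilde D-D|\le\varepsilon'|D|+\eta,\qquad\tilde F(0)\le M:=1+\varepsilon'+\eta.
$$

Thus $\tilde D/M$ is an $\ell$-bet, and

$$
1+\frac{\tilde D}{M}\ge\frac{1+\varepsilon'+D-\varepsilon'|D|}{M}\ge e^{-\eta}\Big(1+\frac{1-\varepsilon'}{1+\varepsilon'}D_+-D_-\Big).
$$

This applies to each multiple $\lambda D$ with $0\le\lambda\le1$. Lemma 4 now gives, for every $Q$,

$$
\sqrt{G_k(Q)}\le\sqrt{G_\ell(Q)+\eta}+\frac1{\sqrt8}\log\frac{1+\varepsilon'}{1-\varepsilon'}\le\sqrt{G_\ell(Q)}+(1+o(1))\frac{\varepsilon}{\sqrt2}.
$$

The error term does not depend on $Q$. ∎

### A.5 The extremal laws

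Let $g$ be a positive multiple of an $\ell$-generator. Take disjoint intervals $I_j=[x_j^-,x_j^+]$, $j=0,1,2$, ordered from left to right, over each of which $g$ drops by the same amount $d$. For $\omega\in[0,1)$, define the comonotone law

$$
(X,Y)=\begin{cases}(x_0^+,x_0^-)&\text{with probability }(1-\omega)/2,\\ (x_1^-,x_1^+)&\text{with probability }1/2,\\ (x_2^+,x_2^-)&\text{with probability }\omega/2.\end{cases} \tag{11}
$$

For a function $v$, write $[v]_j=(v(x_j^-)-v(x_j^+))/d$. Then

$$
\mathbb E[v(X)-v(Y)]=\frac d2\Big([v]_1-(1-\omega)[v]_0-\omega[v]_2\Big). \tag{12}
$$

The null is invariant under a common rescaling of $X$ and $Y$. In the next lemma we therefore take $g\propto(1-x)_+^q$ and $\xi(x)=1/(1-x)$ for finite $q$, and $g\propto e^{-x}$ and $\xi(x)=x$ for $q=\infty$.

**Lemma 5.** *Let $0<d<g(0)/2$ and $I_0=\{g\ge g(0)-d\}$. If $q>1$, let $I_1=\{u-d\le g\le u\}$, where $3d<u<g(0)-d$. The law (11) belongs to $\mathcal H^{[\ell]}$ with the following choices.*

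*(i) For $2\le q\le\infty$: $I_2=\{d\le g\le2d\}$ and a suitable $\omega\in(0,1)$.*

*(ii) For $1<q<2$: $I_2=[x_2^-,1+1/\omega]$, where $g(x_2^-)=d$, and a suitable $\omega\in(0,1)$.*

*(iii) For $q\le1$: $I_1=[x_1^-,1]$, where $g(x_1^-)=d$, and $\omega=0$.*

*In (i) and (ii), $\omega\le\xi(x_1^+)/\xi(x_2^-)$.*

*Proof.* Let $\nu_j$ be the probability measure with density $|g'|/d$ on $I_j$. If $g>0$ on the interior of $I_j$, then $[v]_j=\int(v'/g')\,d\nu_j$.

For finite $q$, it suffices to check (12) for $v_t=g(0)(1+t-x)_+^q$, $t>-1$. Here $v_t'/g'$ equals $(1+t\xi)^{q-1}$ where $1+t\xi>0$, and zero elsewhere. Write $R_j(t)=[v_t]_j$. We need

$$
R_1(t)\le(1-\omega)R_0(t)+\omega R_2(t). \tag{13}
$$

(i) Choose $\omega$ so that $\xi$ has the same mean under $\nu_1$ as under $(1-\omega)\nu_0+\omega\nu_2$. This implies the stated bound on $\omega$. For every $\ell$-generator $v$, including when $q=\infty$, the ratio $v'/g'$ is convex in $\xi$.

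Subtract the affine function of $\xi$ that agrees with this ratio at the endpoints of $I_1$. The affine part contributes zero to (12). The remainder is nonpositive on $I_1$ and nonnegative on $I_0\cup I_2$, so (12) is nonpositive. This is the cut criterion of Karlin and Novikoff (1963).

(ii) Put $\xi_2=\xi(x_2^-)$. For $1+t\le x_2^+$, we have $R_2(t)=(1+t\xi_2)_+^q$. The slopes at zero are

$$
R_0'(0)=(q-1)\int\xi\,d\nu_0\ <\ R_1'(0)=(q-1)\int\xi\,d\nu_1\ <\ R_2'(0)=q\xi_2 .
$$

Choose $\omega$ so that the two sides of (13) have equal slopes at zero. Again the stated bound on $\omega$ follows. Let $t_*=-1/\xi_2$, and consider three ranges.

For $t_*\le t\le1/\omega$, put $B_j=R_j(t)-1-tR_j'(0)$. Convexity gives $B_2\ge0$. The function $\xi\mapsto(1+t\xi)^{q-1}-1-(q-1)t\xi$ is concave on $[0,\xi_2]$, with value and slope zero at zero. Hence $B_1\le B_0\le0$, which gives (13).

For $t<t_*$, the ratio $(1+t\xi)_+/(1+t_*\xi)$ is nonincreasing on $[0,\xi_2)$. Thus $R_1(t)/R_1(t_*)\le R_0(t)/R_0(t_*)$. Since $R_2(t_*)=0$, inequality (13) follows from the case $t=t_*$.

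For $t>1/\omega$, use $a^q-b^q\ge a^{q-1}(a-b)$ for $a\ge b\ge0$. It gives

$$
R_2(t)\ge(1+t\xi_2)^{q-1}\,\xi_2\,(x_2^+-x_2^-)\ge R_1(t)/\omega .
$$

(iii) For $t\ge0$, the function $(1+t\xi)^{q-1}$ is nonincreasing in $\xi$, so $R_1\le R_0$. For $t<0$, either $1+t\le x_1^-$ and $R_1=0$, or $R_1\le1\le R_0$. ∎

**Lemma 6.** *Consider a sequence of triples $(k,\ell,T)$ with $T\to\infty$ and $T\le L$, and put $d=e^{-T}$. Eventually there are laws in $\mathcal H^{[\ell]}$ of the form (11) under which $D=f(X)-f(Y)$ satisfies*

$$
|D|\sim d\ \text{ on every atom},\qquad\mathbb ED\sim d\,\varepsilon_T .
$$

*Proof.* It suffices to treat subsequences along which $\lambda=T/p$ is bounded or tends to infinity. In both cases below, $g/f\to1$ uniformly on depths $[0,2L]$. This determines the depths of the intervals in Lemma 5.

*Case 1: $\lambda$ is bounded.* Then $p\to\infty$. Take $g$ from Lemma 2(b), with $y_0=ps_\lambda$. The ratio $y_0/T$ stays in a compact subset of $(0,1)$. Apply Lemma 5(i), with $I_1$ starting at depth $y_0$. The three intervals lie at depths $o(1)$, $y_0+o(1)$ and $T+O(1)$.

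On this range, the derivative of $A\chi((y-y_0)/p)$ with respect to $y$ is $O(A\lambda/p)=O(\varepsilon_T/T)$. Also $A\sigma(\lambda)\sim2\varepsilon_T$. Since $[f]_j=\int\rho^{-1}d\nu_j$, equation (6) gives

$$
[f]_1=1+o(\varepsilon_T),\qquad[f]_j=1-(2+o(1))\varepsilon_T\quad(j=0,2).
$$

Both assertions follow from (12) and $\varepsilon_T\to0$.

*Case 2: $\lambda\to\infty$.* Take $g$ from Lemma 2(a), with $y_0=0$. Then

$$
f'/g'=e^{\gamma y},\qquad f/g=(1+\gamma)e^{\gamma y},\qquad\varepsilon_T\sim\gamma T/2\to0.
$$

Each interval in Lemma 5 either spans a bounded range of depths or extends at least to $x=1$. If it starts at depth $y_j^-\le T+O(1)$, the two formulas above give

$$
[f]_j=1+\gamma\big(y_j^-+o(T)\big).
$$

We always have $y_0^-=0$. If $q\le1$, then $y_1^-=T+o(1)$ and $\omega=0$.

If $q>1$, start $I_1$ at depth $T-\sqrt{kT}=T-o(T)$. The interval $I_2$ starts at depth $T+O(1)$. Since $\xi=e^{y/p}$,

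$$
\omega\le\exp\big\{-(\sqrt{kT}-O(1))/p\big\}\to0.
$$

In either case, each $[f]_j\to1$, and (12) gives $\mathbb ED\sim d\gamma T/2\sim d\varepsilon_T$. ∎

### A.6 Proofs of the lower bounds

*Theorem 2.* Take $T=\log(1/\varepsilon)$. By (7), $T\le L$ eventually and $T\sim L$. Continuity of $\sigma$ and its asymptotics at zero and infinity imply $\varepsilon_T\sim\varepsilon$. Lemma 6 gives $Q\in\mathcal H^{[\ell]}$ with $|D|\sim\varepsilon$ and $\mathbb E_QD\sim\varepsilon^2$. Therefore

$$
G_k(Q)\ge\mathbb E_Q\log(1+D)=\mathbb E_QD-\tfrac12(1+o(1))\,\mathbb E_QD^2\sim\varepsilon^2/2.
$$

Since $G_\ell=0$ on $\mathcal H^{[\ell]}$, this matches the upper bound of Section A.4 for both suprema. ∎

*Theorem 1(b).* There are universal $T_0\ge1$ and $\delta_0\in(0,1)$ such that, whenever $\delta\le\delta_0$, some law in $\mathcal H^{[\ell]}$ gives $D=f(X)-f(Y)$ a mean of at least $\frac12e^{-T_0}\varepsilon_{T_0}$. Otherwise, for every integer $n$ we could choose a counterexample with $T=n$ and $\delta\le e^{-n}$, contradicting Lemma 6.

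By (7), this mean $\mu$ is at least $c\delta$. Replace the law by the product $Q$ of its marginals. This changes neither $\mu$ nor membership in $\mathcal H^{[\ell]}$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the bet $\mu D/2$ gives

$$
G_k(Q)\ge\mu^2/4\ge c\,\delta^2 .
$$

If $\delta>\delta_0$, apply this argument to the order $\ell'\in(k,\ell)$ with $\theta_k-\theta_{\ell'}=\delta_0$, and use $\mathcal H^{[\ell']}\subseteq\mathcal H^{[\ell]}$. ∎
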